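\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sL}{\mathsf{L}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\sgn}{sgn}

\title{Diffusion Maps Remove Metastability}
\author{Claude}
\date{Autonomous unpublished manuscript}

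\begin{document}

\begin{abstract}
The leading eigenfunctions of a diffusion operator are estimated in molecular dynamics in order to serve as reaction coordinates, along which the potential is biased. Existing guarantees for biased dynamics assume fast mixing on the level sets of the coordinates, which eigenfunctions do not ensure. In this article, we prove that no such assumption is needed. For a Gibbs measure in any dimension, with eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$, a bias depending only on the first $k$ eigenfunctions, with importance weights at most $2$, brings the relaxation time from $1/\lambda_1$ down to $Ck^2\lambda_{k+1}^{-1}\log^2(e\lambda_{k+1}/(\lambda_1m))$. Here $C$ is universal and $m$ is the mass of the lightest metastable set. For the asymptotic variance of reweighted averages, the same bound holds without $m$. Both bounds are optimal up to the value of $C$. Finally, we show that approximate eigenfunctions add only their Galerkin error to the variance bound, and we apply this to kernelized diffusion maps.
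\end{abstract}

\maketitle

\section{Introduction}

Molecular simulation has a practical reason to care about the spectrum of the diffusion operator
\begin{equation}
\cL=-\Delta+\nabla V\cdot\nabla
\end{equation}
of a measure $d\mu=e^{-V}dx$. When $\mu$ is multimodal, the Langevin dynamics stays trapped for times exponential in the barrier heights. The usual cure is to add to $V$ a function of a few \emph{reaction coordinates}. Since the introduction of diffusion maps~\cite{CL06,NLCK06}, the leading eigenfunctions of $\cL$ have been standard candidates for this role, and they perform well in experiments~\cite{BPP21}. This application motivates the kernel estimator of Pillaud-Vivien and Bach~\cite{PVB23} and its predecessor~\cite{PVBL20}. Later works refine the estimation theory~\cite{CB24,CD25}. They all leave open whether the estimated object does its job: \emph{given the first $k$ eigenfunctions, is there a bias depending on them alone that makes the dynamics fast?}

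We prove that there always is. We construct a probability measure $\nu=w(u_1,\dots,u_k)\,\mu$, with $w\ge1/2$, whose Poincar\'e constant satisfies
\begin{equation}\label{eq:intro}
\cP(\nu)\le C\,\frac{k^2}{\lambda_{k+1}}\,\log^2\frac{e\lambda_{k+1}}{\lambda_1m}.
\end{equation}
Here $(\lambda_j,u_j)$ are the eigen-elements of $\cL$, and $m$ is the mass of the lightest metastable set. The constant $C$ depends neither on the dimension nor on the potential, and no gap between $\lambda_k$ and $\lambda_{k+1}$ is required. If, at inverse temperature $\beta$, the quantities $\lambda_1/\lambda_{k+1}$ and $m$ are at least $e^{-O(\beta)}$, then the Arrhenius factor is replaced by $O(k^2\beta^2)$. The bound cannot be improved in general, even by a bias that uses all $d$ coordinates.

The established theory of biased dynamics takes another route. It assumes that the conditional measures on the level sets of the reaction coordinate mix uniformly fast, and that their coupling with the coordinate is bounded. This underlies the analysis of the adaptive biasing force method~\cite{LRS08}, two-scale criteria~\cite{Lel09}, and recent error bounds for umbrella sampling~\cite{LSW26}. Eigenfunctions need not have these properties. When two wells are joined by two channels, a level set separating the wells crosses both channels, and its conditional measure can itself be metastable. A model of this situation is treated in~\cite{LM11} under structural hypotheses. Our proof uses no conditional measure. It relies on the equation satisfied by the coordinates.

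Other works optimize the dynamics directly. The optimal bias for a given observable is found explicitly in dimension one, and approximated numerically beyond, in~\cite{CLSV23}. Optimal diffusion matrices depending on all coordinates are studied in~\cite{CTZ24}, and diffusion matrices built from one collective variable in~\cite{LSS24}. Biases have also been derived from the gradient of the committor~\cite{KTP24} and from learned generators~\cite{GHBN26}. To our knowledge, no earlier result bounds the speed attainable with eigenfunction coordinates for a general potential.

Our construction builds on three known ideas. The first comes from the improved Cheeger inequality of Kwok, Lau, Lee, Oveis Gharan and Trevisan~\cite{KLL13}: when $\lambda_{k+1}$ is large, a slow function is close to a step function, and the distance to the step values is a useful weight. The second is the derivation of Hardy inequalities from solutions of the equation~\cite{DFP14}. The third is the Gaussian averaging behind the little Grothendieck theorem~\cite{Pis12}. The main difficulty is that a bias which fills the old barriers could create new traps in regions that $\mu$ hardly sees. Most of the proof of~\eqref{eq:intro} is spent ruling this out.

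Finally, our analysis gives a dynamical meaning to the approximation of $\cL^{-1}$ in operator norm, the type of error studied in~\cite{PVB23}. If the coordinates are only approximate, their Galerkin error is simply added to the variance bound.

\section{Biased diffusion operator}

Let $d\mu=e^{-V}dx$ be a probability measure on $\R^d$, with $V$ smooth. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and $|\cdot|$ for the Euclidean norm. Integrals are with respect to $\mu$ unless stated otherwise. The operator $\cL$ is the self-adjoint operator of the form $\cE(f,h)=\int\nabla f\cdot\nabla h$ on $H^1(\mu)$. For a positive function $w$, we set
\[
\cE(f)=\cE(f,f),\qquad \cE_w(f)=\int|\nabla f|^2w,\qquad \cI(w)=\int\frac{|\nabla w|^2}{w}.
\]
The functional $\cI$ is convex and homogeneous of degree one. A \emph{test function} is a bounded Lipschitz function on $\R^d$. The letter $C$ denotes universal constants, which may change from line to line.

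\subsection{Biased Langevin diffusion}

\begin{definition}[Bias]
Let $\xi=(\xi_1,\dots,\xi_q)$ be $\mathcal C^1$ functions in $H^1(\mu)$. A \emph{bias along $\xi$} is a locally Lipschitz function of $\xi$, denoted by $w$, such that $w\ge1/2$ and $\int w=1$.
\end{definition}

The biased measure $\nu=w\mu$ is the equilibrium of
\[
dY_t=-\nabla(V-\log w)(Y_t)\,dt+\sqrt2\,dB_t .
\]
The condition $w\ge1/2$ forbids discarding a mode, and it bounds the importance weights $1/w$ by $2$. The noise is unchanged, so no speed is gained by rescaling time. The mean square of the added force is $\int|\nabla\log w|^2d\nu=\cI(w)$. We measure performance by two constants, with suprema over nonconstant test functions:
\[
\cP(\nu)=\sup_f\frac{\Var_\nu f}{\cE_w(f)},\qquad\qquad \cP(\mu,\nu)=\sup_f\frac{\Var_\mu f}{\cE_w(f)}\le2\,\cP(\nu).
\]

\subsubsection*{Relaxation time.} The first is the Poincar\'e constant of $\nu$. The $\chi^2$-divergence of the law of $Y_t$ from $\nu$ decays at least as fast as $e^{-2t/\cP(\nu)}$~\cite{BGL14}.

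\subsubsection*{Asymptotic variance.} For $g\in L^2(\mu)$, one estimates $\int g$ by the reweighted average
\[
\int_0^\tau(g/w)(Y_t)\,dt\ \Big/\int_0^\tau(1/w)(Y_t)\,dt .
\]
By the Kipnis--Varadhan theorem~\cite{KV86}, its asymptotic variance is $2\sup_f\Cov_\mu(f,g)^2/\cE_w(f)$; see also~\cite[Lemma 11]{CLSV23}. Hence $2\cP(\mu,\nu)$ is the worst asymptotic variance over observables of unit variance.

\subsection{Slow modes and metastable sets}

Our only assumption fixes the number of slow modes and the rate of the remaining ones.

\begin{assumption}[$k$ slow modes]\label{ass:modes}
There are $k\ge1$ orthonormal eigenfunctions $u_1,\dots,u_k$ of $\cL$, with eigenvalues $0<\lambda_1\le\dots\le\lambda_k\le\gamma$, such that $\cE(f)\ge\gamma\|f\|^2$ for all $f\in H^1(\mu)$ orthogonal to $1,u_1,\dots,u_k$.
\end{assumption}

If $\cL$ has compact resolvent, as in~\cite{PVB23}, this holds for \emph{every} $k$ with $\gamma=\lambda_{k+1}$. We write $E=\Span(u_1,\dots,u_k)$, and $\Pi$ for the orthogonal projector onto $E$. Without bias, both constants above equal $1/\lambda_1$.

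\begin{definition}[Mass of the lightest metastable set]
\[
m=\inf\Big\{\mu(h\ne0):\ h\in H^1(\mu),\ \cE(h)<\frac\gamma2\|h\|^2\Big\}.
\]
\end{definition}

We always have $0<m\le1$. Indeed, the projection of $h$ onto $\Span(1,u_1,\dots,u_k)$ has squared norm at most $\|h\|^2\int_{\{h\ne0\}}(1+\sum_ju_j^2)$. When $\mu(h\ne0)$ is small enough, this is at most $\|h\|^2/2$, and then $\cE(h)\ge\gamma\|h\|^2/2$.

\begin{example}[Mixtures]\label{ex:mixture}
Let $\mu=\sum_{i=0}^k\pi_i\mu_i$, with $\cP(\mu_i)\le1/\gamma$ for all $i$. Then $\cE(f)\ge\gamma\|f\|^2$ whenever $f$ has mean zero under each $\mu_i$. So the spectrum in $(0,\gamma)$ consists of at most $k$ eigenvalues, as observed in~\cite{GLR18,KLV24}. Moreover $m\ge\min_i\pi_i/2$, because $\mu_i(h\neq0)\le1/2$ implies $\Var_{\mu_i}h\ge\frac12\int h^2d\mu_i$.
\end{example}

\section{Construction of the bias}\label{sec:construction}

A dilation of $\R^d$ reduces everything to the case $\gamma=1$. We use this normalization in this section and in Appendices~\ref{app:variance} and~\ref{app:gap}.

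\subsection{The plateaus of a function}

Every function has at most $k+1$ values at which the dynamics can linger, in the following sense.

\begin{lemma}[Plateaus]\label{lem:plateau}
For every $\phi\in H^1(\mu)$ there is a set $T\subset\R$ with $1\le|T|\le k+1$ such that, for every test function $f$,
\begin{equation}\label{eq:slab}
\|f\chi(\phi)\|^2\le2\,\cE\big(f\chi(\phi)\big)\quad\text{for all Lipschitz }\chi:\R\to\R\text{ vanishing on }T.
\end{equation}
If $\mu(|\phi|>R)<m$, one can take $T\subset[-R,R]$.
\end{lemma}

\begin{proof}
Call a compact interval $J$ \emph{slow} if some $h\in H^1(\mu)$ vanishing outside $\{\phi\in J\}$ has $\cE(h)<\|h\|^2/2$. Functions attached to disjoint intervals are orthogonal both in $L^2(\mu)$ and for $\cE$. By Assumption~\ref{ass:modes}, there are no $k+2$ disjoint slow intervals.

Let $\cJ_1$ be the family of slow intervals. While $\cJ_i$ is nonempty, let $t_i$ be the infimum of the right endpoints of its members, and let $\cJ_{i+1}$ consist of its members contained in $(t_i,\infty)$. Each $t_i$ is finite, since otherwise there would be infinitely many disjoint slow intervals. Each member of $\cJ_{i+1}$ has a member of $\cJ_i$ strictly to its left, so the process yields at most $k+1$ points. Each member of $\cJ_i\setminus\cJ_{i+1}$ contains $t_i$. Hence $T=\{t_i\}$ meets every slow interval. (If there is none, take $T=\{0\}$.) If $\mu(|\phi|>R)<m$, every slow interval meets $[-R,R]$, so it also meets the projection of $T$ onto $[-R,R]$.

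If $\chi$ has compact support in $\R\setminus T$, it is a sum of pieces supported in disjoint intervals that are not slow. Summing over the pieces gives~\eqref{eq:slab}. In general, apply this to
\[
\chi_n(s)=\min\{1,(2-|s|/n)_+\}\,\sgn(\chi(s))\,(|\chi(s)|-1/n)_+
\]
and use that $\chi_n(\phi)\to\chi(\phi)$ in $H^1(\mu)$.
\end{proof}

We call $T$ a \emph{plateau set} of $\phi$, and we write $d_T(s)=\min_{t\in T}|s-t|$.

\subsection{Weights built from plateaus}

For $g\in E$ and $\phi=\cL^{-1}g$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:flux}
\langle f,g\rangle^2=\Big(\int\nabla f\cdot\nabla\phi\Big)^2\le\cE_w(f)\int\frac{|\nabla\phi|^2}{w}.
\end{equation}
We therefore look for a weight of small mass that makes the last integral small. The weight $1+d_T(\phi)$ has both properties. For two wells, $d_T(\phi)$ resembles the density of reactive trajectories of transition path theory~\cite{EVE06}. We state the estimate for approximate coordinates, whose quality is measured as follows.

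\begin{definition}[Galerkin error]
$\displaystyle\varepsilon(\xi)=\max_{g\in E,\ \|g\|=1}\ \min_{h\in\Span\xi}\ \cE(\cL^{-1}g-h)$.
\end{definition}

If $G_\xi g$ denotes a minimizer, then $G_\xi$ is the Galerkin approximation of $\cL^{-1}$, and $\varepsilon(\xi)$ is the operator norm of $\Pi(\cL^{-1}-G_\xi)\Pi$. We have $\varepsilon(u_1,\dots,u_k)=0$, and $\varepsilon(\xi)\le1/\lambda_1$ for every $\xi$.

\begin{lemma}[One direction]\label{lem:one}
Let $M=2(k+1)\log(1+1/\lambda_1)$. For each unit vector $g\in E$ there is a Lipschitz function $w_g$ of $G_\xi g$, bounded below by a positive constant, such that
\[
\int w_g\le1,\qquad \cI(w_g)\le1,\qquad\int\frac{|\nabla G_\xi g|^2}{w_g}\le16M^2+8\varepsilon(\xi).
\]
\end{lemma}

Averaging these weights over a basis of $E$ would cost a factor $k$. A better average costs only a constant.

\begin{lemma}[All directions]\label{lem:all}
Let $H$ be a finite-dimensional Euclidean space, $a\mapsto J_a$ a linear map from $H$ to $L^2(\mu;\R^d)$, and $A>0$. Suppose that each unit vector $a$ has a weight $w_a$, bounded below by a positive constant, with $\int|J_a|^2/w_a\le A$. Then some finite convex combination $\bar w$ of these weights satisfies $\int|J_a|^2/\bar w\le6A$ for all unit vectors $a$.
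\end{lemma}

Both lemmas are proved in Appendix~\ref{app:variance}.

\section{Spectral analysis of the biased dynamics}

\subsection{Variance analysis}

The three lemmas give our first result.

\begin{theorem}[Asymptotic variance]\label{thm:variance}
Under Assumption~\ref{ass:modes}, for any coordinates $\xi$ there is a bias $w$ along $\xi$ such that $\cI(w)\le\gamma$ and
\begin{equation}
\cP(\mu,w\mu)\le C\Big(\frac{k^2}{\gamma}\log^2\frac{e\gamma}{\lambda_1}+\varepsilon(\xi)\Big).
\end{equation}
For $\xi=(u_1,\dots,u_k)$, the second term vanishes.
\end{theorem}

A single bias serves all square-integrable observables. The bound also rewards partial knowledge. Coordinates that capture $\cL^{-1}$ up to a relative error $\epsilon$, meaning $\varepsilon(\xi)\le\epsilon/\lambda_1$, multiply the worst asymptotic variance by $O(\epsilon)$, until the first term takes over.

\subsection{Relaxation analysis}

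Theorem~\ref{thm:variance} does not say that the biased dynamics equilibrates quickly. A region of negligible $\mu$-mass may be a trap for $\nu$ without affecting $\cP(\mu,\nu)$. Our main result shows that the bias can be chosen to leave no trap at all.

\begin{theorem}[Removal of metastability]\label{thm:gap}
Under Assumption~\ref{ass:modes}, there is a bias $w$ along $(u_1,\dots,u_k)$ such that $\cI(w)\le C\gamma$ and
\begin{equation}
\cP(w\mu)\le C\,\frac{k^2}{\gamma}\,\log^2\frac{e\gamma}{\lambda_1m}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:gap}. A Hardy inequality shows that the weight attached to $\cL^{-1}g$ creates no trap, up to a source term $\int f^2|g|$. The sources of all the weights then have to be controlled by a further weight, which has a source of its own. We close this loop by taking all the functions $g$ in the range of $e^{-t\cL}$, that is, by using the diffusion map $(e^{-t\lambda_j}u_j)_j$ at a suitable time $t$. Since the semigroup preserves positivity, all sources are then dominated by a single slow function, up to a constant and a small remainder.

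\subsection{Optimality}

The factor $k^2$ and the squared logarithm are both necessary.

\begin{proposition}[Lower bound]\label{prop:lower}
For all $d,k\ge1$ and $h\ge17+\log k$, there is a measure $\mu$ on $\R^d$ satisfying Assumption~\ref{ass:modes} with $\gamma=1/8$ and $\log(e\gamma/(\lambda_1m))\le Ch$, such that every bias $w$, along any coordinates, has
\[
2\,\cP(w\mu)\ge\cP(\mu,w\mu)\ge\frac{k^2h^2}{12}.
\]
\end{proposition}

Thus, in the worst case, the first $k$ eigenfunctions are as useful as the whole configuration, up to a universal factor.

\section{Numerical construction of the bias}

\subsubsection*{An explicit formula.} The weight of Theorem~\ref{thm:variance} comes from a minimax argument. At the price of a factor $k$, it can be replaced by a formula that needs only one-dimensional clustering. For each $j$, run $(k+1)$-medians on the law of $u_j$. That is, choose a set $T_j$ of at most $k+1$ real numbers whose cost $c_j=\int d_{T_j}(u_j)$ is within a factor $2$ of the infimum. Then set
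\begin{equation}\label{eq:explicit}
w=\frac12+\frac1{2k}\sum_{j=1}^k\frac{d_{T_j}(u_j)}{c_j}.
\end{equation}

\begin{proposition}[Bias by clustering]\label{prop:explicit}
Under Assumption~\ref{ass:modes}, the bias~\eqref{eq:explicit} satisfies $\cP(\mu,w\mu)\le Ck^3\gamma^{-1}\log^2(e\gamma/\lambda_1)$.
\end{proposition}

This bias pushes the dynamics away from the cluster centres of each eigenfunction. It involves no eigenvalue and no tuning parameter besides $k$. As in parallel-bias metadynamics~\cite{PB15}, the weight is a sum of functions of one variable, so no $k$-dimensional histogram is needed.

\subsubsection*{Coordinates learned by kernelized diffusion maps.} We now adopt the setting of~\cite{PVB23}. Let $\cH$ be the reproducing kernel Hilbert space of a $\mathcal C^2$ kernel $K$, with $\|K_x\|_\cH^2\le\mathcal K$ and $\sum_l\|\partial_lK_x\|_\cH^2\le\mathcal K_d$ for all $x$. From independent samples $x_1,\dots,x_n$ of $\mu$, form
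\[
\widehat\Sigma=\frac1n\sum_{i=1}^nK_{x_i}\otimes K_{x_i},\qquad\widehat\sL=\frac1n\sum_{i=1}^n\sum_{l=1}^d\partial_lK_{x_i}\otimes\partial_lK_{x_i},\qquad\widehat\sL_\alpha=\widehat\sL+\alpha I.
\]
Let $e_1,\dots,e_{k+1}$ be leading orthonormal eigenvectors of $\widehat\sL_\alpha^{-1/2}\widehat\Sigma\,\widehat\sL_\alpha^{-1/2}$. The learned coordinates are $\widehat\xi_j=\widehat\sL_\alpha^{-1/2}e_j$.

\begin{corollary}[Learned reaction coordinates]\label{cor:kdm}
Suppose that Assumption~\ref{ass:modes} holds, and that $E\subset\cH$ with $\|g\|_\cH\le B\|g\|$ on $E$. Let $\kappa=\mathcal K_d+\gamma\mathcal K$, $0<\alpha\le\kappa$, $0<\delta<1$ and $b=\log(e\kappa/(\alpha\delta))$. If $n\ge C\kappa b/\alpha$, then with probability at least $1-\delta$ there is a bias $w$ along $\widehat\xi$ such that
\[
\cP(\mu,w\mu)\le C\Big(\frac{k^2}{\gamma}\log^2\frac{e\gamma}{\lambda_1}+\frac{\alpha B^2}{\lambda_1^2}+\frac{\kappa b}{\alpha n\lambda_1}\Big).
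\]
\end{corollary}

For $\alpha=B^{-1}\sqrt{\kappa\lambda_1/n}$, the last two terms are of order $b\lambda_1^{-1}\sqrt{n_0/n}$, where $n_0=B^2\kappa/\lambda_1$. Up to logarithms, the guaranteed gain thus starts at $n_0$ samples and grows like $\sqrt{n/n_0}$, until the bound for exact eigenfunctions is reached.

\section{Conclusion and further thoughts}

\subsubsection*{Comparison to two-scale criteria.} We proved that $k$ eigenfunctions suffice to remove $k$ slow modes, with optimal bounds and without any hypothesis on level sets. Since $w$ is a function of the coordinates, the biased measure has the same conditional laws as $\mu$. Only the marginal is changed, as in free-energy methods, and our construction says which marginal to aim for.

\subsubsection*{The cost of learning.} Our theorems concern the quality of the coordinates, and do not make them cheap to find. The threshold $n_0$ above is proportional to $1/\lambda_1$. In Corollary~\ref{cor:kdm} the coordinates are learned, but the profile of the bias still depends on $\mu$. We have analysed neither adaptive schemes that alternate learning and biasing, nor time discretization.

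\subsubsection*{Light wells.} The mass $m$ is absent from Theorem~\ref{thm:variance} and enters Theorem~\ref{thm:gap} through a logarithm. We do not know whether it can be removed from the latter.

\appendix

\section{Bound on the asymptotic variance}\label{app:variance}

Here $\gamma=1$. We write $W=1/\lambda_1\ge1$, $\varepsilon=\varepsilon(\xi)$ and $M=2(k+1)\log(1+W)>2$.

\subsection{Proof of Lemma~\ref{lem:one}}

Let $\phi=\cL^{-1}g$ and $\hat\phi=G_\xi g$. Since $\nabla\hat\phi$ is an orthogonal projection of $\nabla\phi$, we have $\cE(\hat\phi)\le\cE(\phi)\le W$. Also $\cE(\phi-\hat\phi)\le\varepsilon$. Let $T$ be any nonempty set of at most $k+1$ points, and put $\eta=1+\varepsilon/M$. Define
\[
\rho=\eta+\min\{d_T(\hat\phi),W\},\qquad\psi(s)=\int_0^s\frac{\mathbf 1_{\{d_T(r)<W\}}}{\eta+d_T(r)}\,dr,\qquad I=\int\psi'(\hat\phi)|\nabla\hat\phi|^2=\cI(\rho).
\]
Then $|\psi|\le M$ and $0\le\psi'\le1/\eta$. Testing the equation $\cL\phi=g$ against $\psi(\hat\phi)$ gives
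\[
I=\langle g,\psi(\hat\phi)\rangle+\int\psi'(\hat\phi)\,\nabla\hat\phi\cdot\nabla(\hat\phi-\phi)\le M+\sqrt{I\varepsilon/\eta}\le M+\sqrt{IM}.
\]
Hence $I\le3M$, and
\begin{equation}\label{eq:resistance}
\int\frac{|\nabla\hat\phi|^2}{\rho}\le I+\frac{\cE(\hat\phi)}{W}\le4M .
\end{equation}
Now take for $T$ a plateau set of $\hat\phi$. By~\eqref{eq:slab} with $f=1$, we have $\|\sqrt\rho-\sqrt\eta\|^2\le2\cE(\sqrt\rho)=I/2$. Therefore
\begin{equation}\label{eq:mass}
\int\rho\le2\eta+I\le Z:=4M+2\varepsilon/M .
\end{equation}
The weight $w_g=\rho/Z$ has the three required properties. \qed

\subsection{Proof of Lemma~\ref{lem:all}}

For each unit vector $a$, the quadratic form $z\mapsto\int|J_z|^2/w_a$ is finite, hence continuous. By compactness of the sphere, there are weights $w_1,\dots,w_N$ in the family such that each $z\ne0$ has an index $i$ with $\int|J_z|^2/w_i\le2A|z|^2$. Let $i(z)$ be the first such index.

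Let $\Gamma$ be a positive semi-definite operator of trace one on $H$, and let $z\sim\mathcal N(0,\Gamma)$. For a probability vector $p\in\R^N$, put
\[
F(p,\Gamma)=\int\frac{\E|J_z|^2}{\sum_ip_iw_i}.
\]
At each point $x$ the vector $J_z(x)$ is a centred Gaussian, so $\E|J_z|^4\le3(\E|J_z|^2)^2$. H\"older's inequality and then the Cauchy--Schwarz inequality give
\[
\E|J_z|^2\le3\,(\E|J_z|)^2\le3\,\E\big[|z|\,w_{i(z)}\big]\ \E\Big[\frac{|J_z|^2}{|z|\,w_{i(z)}}\Big].
\]
Choose $p_i=\E[|z|\mathbf 1_{\{i(z)=i\}}]/\E|z|$. Dividing by $\sum_ip_iw_i$ and integrating, we get $F(p,\Gamma)\le6A(\E|z|)^2\le6A$.

The function $F$ is continuous, convex in $p$ and linear in $\Gamma$, and both variables range over compact convex sets. By the minimax theorem, a single $p$ satisfies $F(p,\Gamma)\le6A$ for all $\Gamma$. It remains to take $\Gamma=a\otimes a$. \qed

\subsection{Proof of Theorem~\ref{thm:variance}}

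Apply Lemma~\ref{lem:all} with $H=E$, $J_g=\nabla G_\xi g$, the weights of Lemma~\ref{lem:one}, and $A=16M^2+8\varepsilon$. The resulting weight satisfies $\int\bar w\le1$ and $\cI(\bar w)\le1$. Then $w=\frac12\bar w+1-\frac12\int\bar w$ is a bias along $\xi$, with $w\ge(1+\bar w)/2$ and $\cI(w)\le1$. For a test function $f$ and a unit vector $g\in E$,
\[
\langle f,g\rangle^2\le2\,\cE(f,G_\xi g)^2+2\,\cE(f,\cL^{-1}g-G_\xi g)^2\le12A\,\cE_{\bar w}(f)+2\varepsilon\,\cE(f).
\]
Taking the supremum over $g$ bounds $\|\Pi f\|^2$. By Assumption~\ref{ass:modes},
\[
\Var_\mu f\le\|\Pi f\|^2+\cE(f)\le(24A+4\varepsilon+2)\,\cE_w(f).
\]
This is the claim, since $M\le Ck\log(eW)$. \qed

\subsection{Proof of Proposition~\ref{prop:explicit}}

Fix $j$. We use the proof of Lemma~\ref{lem:one} with $\hat\phi=\phi=u_j/\lambda_j$ and $\varepsilon=0$. If $T$ is a plateau set of $\phi$, then~\eqref{eq:slab} gives $\|d_T(\phi)\|^2\le2W$. Since $d_T\le\min\{d_T,W\}+d_T^2/W$, the bound~\eqref{eq:mass} yields $\int d_T(\phi)\le4M+2\le5M$. Hence $c_j/\lambda_j\le10M$. Also $c_j>0$, because $u_j$ is continuous and nonconstant.

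Put $w_j=1+d_{T_j}(u_j)/c_j$. Then $w_j\ge(1+d_{T_j/\lambda_j}(\phi))/(10M)$. The bound~\eqref{eq:resistance} holds for any nonempty set of at most $k+1$ points, so~\eqref{eq:flux} gives $\langle f,u_j\rangle^2\le40M^2\cE_{w_j}(f)$. Since $\sum_jw_j=2kw$, we conclude that $\Var_\mu f\le(80kM^2+2)\,\cE_w(f)$. \qed

\section{Bound on the relaxation time}\label{app:gap}

Again $\gamma=1$. In this appendix we set
\[
R=\frac{2}{\lambda_1m}\ge2,\qquad\ell=1+\log(1+R),\qquad M=2(k+1)\ell .
\]
For a finite nonempty set $T\subset[-R,R]$, define
\[
\rho_T(s)=1+d_T(s)+\frac{d_T(s)^2}{R},\qquad\qquad\rho_0(s)=\rho_{\{0\}}(s)=1+|s|+\frac{s^2}{R}.
\]
Thanks to the quadratic term, $1/\rho_T$ is integrable:
\begin{equation}\label{eq:integrable}
\int_\R\frac{ds}{\rho_T(s)}\le2|T|\Big(\int_0^R\frac{dr}{1+r}+\int_R^\infty\frac{R\,dr}{r^2}\Big)=2|T|\ell .
\end{equation}

\subsection{Two weighted inequalities}

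\begin{lemma}\label{lem:hardy}
Let $\phi$ be in the domain of $\cL$, and put $g=\cL\phi$. Let $T\subset[-R,R]$ be finite and nonempty, let $\rho=\rho_T(\phi)$, and let $N\ge2|T|\ell$. Every test function $f$ satisfies
\begin{equation}\label{eq:H1}
\int f^2\,\frac{|\nabla\phi|^2}{\rho}\le4N^2\,\cE_\rho(f)+2N\int f^2|g| .
\end{equation}
If moreover~\eqref{eq:slab} holds for this $f$, $\phi$ and $T$, then, for a universal constant $C_0\ge1$,
\begin{equation}\label{eq:H2}
\int f^2\rho\le C_0\Big(N^2\,\cE_\rho(f)+\|f\|^2+\int f^2\Big(N|g|+\frac{g^2}{R}\Big)\Big).
\end{equation}
\end{lemma}

\begin{proof}
All the integrals below are finite, because $f$ and $\nabla f$ are bounded, $\phi\in H^1(\mu)$ and $g\in L^2(\mu)$.

Let $I$ be the left side of~\eqref{eq:H1}, and let $\psi(s)=\int_0^sdr/\rho_T(r)$. By~\eqref{eq:integrable}, $|\psi|\le N$. Testing $\cL\phi=g$ against $f^2\psi(\phi)$ gives
\[
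I=\int f^2\psi(\phi)g-2\int f\psi(\phi)\,\nabla f\cdot\nabla\phi\le N\int f^2|g|+\frac I2+2N^2\cE_\rho(f).
\]
This proves~\eqref{eq:H1}.

For~\eqref{eq:H2} we use two Lipschitz functions vanishing on $T$:
\[
\chi_1(s)=\sqrt{1+\min\{d_T(s),R\}}-1,\qquad\qquad\chi_2(s)=\frac{(|s|-R)_+}{\sqrt R}.
\]
Both squares are at most $\rho_T$. Conversely,
\begin{equation}\label{eq:pointwise}
\rho_T\le32\,(1+\chi_1^2+\chi_2^2).
\end{equation}
Indeed, where $d_T\le R$ we have $\rho_T\le2(1+d_T)=2(1+\chi_1)^2$. Where $d_T>R$, the inequality $d_T(s)\le(|s|-R)_++2R$ gives $\rho_T\le1+2d_T^2/R\le4\chi_2^2+16(1+R)$, and there $1+R=(1+\chi_1)^2$.

Since $(\chi_1')^2\le1/(2\rho_T)$, the inequality~\eqref{eq:slab} gives
\begin{equation}\label{eq:chi1}
\|f\chi_1(\phi)\|^2\le4\,\cE_\rho(f)+2I.
\end{equation}
Next, $\zeta=\chi_2\chi_2'$ is Lipschitz, with $\zeta'=(\chi_2')^2$ and $|\zeta|=\chi_2/\sqrt R$. Expanding the gradient, we find
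\[
\cE(f\chi_2(\phi))=\int|\nabla f|^2\chi_2(\phi)^2+\cE\big(f^2\zeta(\phi),\phi\big)\le\cE_\rho(f)+\int f^2\zeta(\phi)g .
\]
The last integral is at most $\frac14\|f\chi_2(\phi)\|^2+\int f^2g^2/R$. Using~\eqref{eq:slab} again, we obtain
\begin{equation}\label{eq:chi2}
\|f\chi_2(\phi)\|^2\le4\,\cE_\rho(f)+4\int f^2g^2/R .
\end{equation}
Combining~\eqref{eq:pointwise}, \eqref{eq:chi1}, \eqref{eq:chi2} and~\eqref{eq:H1} proves~\eqref{eq:H2}.
\end{proof}

Let $g\in E$ with $\|g\|\le1$, and let $\phi=\cL^{-1}g$. By Chebyshev's inequality, $\mu(|\phi|>R)\le m^2/4<m$. So $\phi$ has a plateau set $T\subset[-R,R]$, and we define
\[
\omega_g=\rho_T(\cL^{-1}g)/M .
\]
Lemma~\ref{lem:hardy} with $N=M$ gives, for every test function $f$,
\begin{align}
\int f^2\,\frac{|\nabla\cL^{-1}g|^2}{\omega_g}&\le4M^4\,\cE_{\omega_g}(f)+2M^2\int f^2|g|,\label{eq:W1}\\
\int f^2\omega_g&\le C_0\Big(M^2\,\cE_{\omega_g}(f)+\int f^2\rho_0(g)\Big).\label{eq:W2}
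\end{align}
Taking $f=1$, we get
\begin{equation}\label{eq:W3}
\int\frac{|\nabla\cL^{-1}g|^2}{\omega_g}\le2M^2,\qquad\quad\int\rho_0(g)\le3,\qquad\quad\int\omega_g\le3C_0 .
\end{equation}
Moreover $(\rho_T')^2/\rho_T\le2/\rho_T+8/R$, while $\cE(\phi)\le R$ and $\cE(g)\le1$. Together with the first bound of~\eqref{eq:W3}, this shows that
\begin{equation}\label{eq:W4}
\cI(\omega_g)\le C,\qquad\qquad\cI(\rho_0(g))\le C.
\end{equation}

\subsection{Definition of the bias}

Set
\[
\theta=\frac1{8C_0\ell},\qquad t=\frac\ell\theta,\qquad P=e^{-t\cL},\qquad E'=\Span\{u_j:\lambda_j\le\theta\}.
\]
If $E'=\{0\}$, then $\cP(\mu)\le8C_0\ell$ and $w=1$ proves the theorem. Assume that $E'\neq\{0\}$. Let $\Pi'$ be the orthogonal projector onto $E'$, and let $Q$ be the restriction of $\cL/\theta$ to $E'$. The operator $Q$ has norm at most $1$ and commutes with $P$.

\subsubsection*{Weights for the slow modes.} Apply Lemma~\ref{lem:all} with $H=E'$, $J_a=\nabla\cL^{-1}Pa$, and the weights $\omega_{Pa}$. By~\eqref{eq:W3} we may take $A=2M^2$. We obtain finitely many unit vectors $a_i\in E'$ and probabilities $p_i$, indexed by $i\ge1$, such that
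\begin{equation}\label{eq:slowmodes}
\int\frac{|\nabla\cL^{-1}Pa|^2}{\sum_{i\ge1}p_i\,\omega_{Pa_i}}\le12M^2\qquad\text{for all unit vectors }a\in E'.
\end{equation}

\subsubsection*{One more weight for the sources.} For $a\in E'$, let $\cM a=\sum_{n\ge0}2^{-n}|Q^na|$, where absolute values are taken pointwise. The map $\cM:E'\to L^2(\mu)$ is $2$-Lipschitz and vanishes at $0$. Hence
\[
a\longmapsto\frac14\,\Pi'\Big(\cM a+\sum_{i\ge1}p_i\,\cM a_i\Big)
\]
is a contraction of the unit ball of $E'$. Let $a_0$ be its fixed point, and set $p_0=1$. From now on, sums over $i$ include $i=0$, so that $\sum_ip_i=2$. The function $b=\frac14\sum_ip_i\,\cM a_i$ satisfies $\|b\|\le1$ and $\Pi'b=a_0$. Put
\[
g_i=Pa_i,\qquad\qquad S=\sum_ip_i\,\cM g_i .
\]
We have $Pb=\int b+g_0+r$, where $r$ is the image under $P$ of the component of $b$ orthogonal to the constants and to $E'$. Thus $\|r\|\le e^{-t\theta}\le1/R$. Since $P$ preserves positivity, $|Q^ng_i|\le P|Q^na_i|$, and so $S\le4Pb$. This gives the key pointwise bound
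\begin{equation}\label{eq:key}
|g_0|\le S\le4\,(1+g_0+r).
\end{equation}
Note that $g_0$ appears on the right without absolute value.

\subsubsection*{The bias.} Define
\[
v=\sum_ip_i\sum_{n\ge0}2^{-n}\rho_0(Q^ng_i),\qquad\omega=v+\sum_ip_i\,\omega_{g_i},\qquad w=\frac12+\frac{\omega}{2\int\omega}.
\]
Each $Q^ng_i$ is a linear form of norm at most $1$ in $(u_1,\dots,u_k)$. So $w$ is a locally Lipschitz function of these coordinates. By the definition of $\rho_0$,
\begin{equation}\label{eq:v}
v=4+S+v_2,\qquad\text{with }v_2\ge0\text{ and }\int v_2\le4/R.
\end{equation}
We have $\omega\ge4$, and $\int\omega\le C$ by~\eqref{eq:W3}. Hence $w$ is a bias and $\omega/C\le w\le\omega$. By~\eqref{eq:W4} and subadditivity, $\cI(w)\le C$.

\subsection{Proof of Theorem~\ref{thm:gap}}

Let $f\neq0$ be a test function with $\int f=0$, and put $D=M^2\cE_\omega(f)$. We will show that
\begin{equation}\label{eq:goal}
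\int f^2\omega\le CD.
\end{equation}
This gives $\Var_{w\mu}f\le\int f^2w\le CM^2\cE_w(f)$. The theorem follows, because $M\le Ck\log(e/(\lambda_1m))$.

\subsubsection*{Step 1: the unweighted norm.} We have $1\le e^{-2t\lambda}+2t\lambda$ for all $\lambda\ge0$, and $1\le2t\lambda$ for $\lambda\ge\theta$. By the spectral theorem,
\[
\|f\|^2\le\|P\Pi'f\|^2+2t\,\cE(f).
\]
For a unit vector $a\in E'$, the bounds~\eqref{eq:flux} and~\eqref{eq:slowmodes} give $\langle P\Pi'f,a\rangle^2=\langle f,Pa\rangle^2\le12D$. Since $t=8C_0\ell^2\le CM^2$, we obtain
\begin{equation}\label{eq:step1}
\|f\|^2\le CD.
\end{equation}

\subsubsection*{Step 2: reduction to $v$.} Sum~\eqref{eq:W2} over the $g_i$ with coefficients $p_i$. Since $\sum_ip_i\rho_0(g_i)\le v$, this gives
\[
\int f^2\omega\le C_0D+(1+C_0)\int f^2v.
\]
Let $s=\|f\|\sqrt{2/m}$, and split $f=f_1+f_2$ with $f_1=\max\{-s,\min\{f,s\}\}$. Both parts are test functions, with $|f_j|\le|f|$ and $|\nabla f_j|\le|\nabla f|$. It remains to bound $\int f_1^2v$ and $\int f_2^2v$ by $CD$.

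\subsubsection*{Step 3: the part with small support.} By Chebyshev's inequality, $\mu(f_2\ne0)\le m/2$. By the definition of $m$, the inequality~\eqref{eq:slab} therefore holds for $f_2$ with any $\phi\in H^1(\mu)$ and any $T$. Apply~\eqref{eq:H2} with $T=\{0\}$, $N=2\ell$ and $\phi=Q^ng_i$, for which $\cL\phi=\theta\,Q^{n+1}g_i$. As $\theta^2\le2\ell\theta=1/(4C_0)$, we get
\[
\int f_2^2\,\rho_0(Q^ng_i)\le4C_0\ell^2\int|\nabla f|^2\rho_0(Q^ng_i)+C_0\|f\|^2+\frac14\int f_2^2\,\rho_0(Q^{n+1}g_i).
\]
Multiply by $p_i2^{-n}$, sum over $i$ and $n$, and use~\eqref{eq:step1}. The result is
\[
\int f_2^2v\le CD+\frac12\int f_2^2v.
\]
The integral is finite, since $f_2$ is bounded and $v$ is integrable. Hence $\int f_2^2v\le CD$.

\subsubsection*{Step 4: the bounded part.} Let $X=\int f_1^2S<\infty$. We have $s^2/R=\lambda_1\|f\|^2\le\|f\|^2$. Thus $\int f_1^2v_2\le4\|f\|^2$ and $\int f_1^2|r|\le\|f\|^2$. By~\eqref{eq:v} and~\eqref{eq:key},
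\begin{equation}\label{eq:X}
\int f_1^2v\le8\|f\|^2+X,\qquad\qquad X\le8\|f\|^2+4\int f_1^2g_0 .
\end{equation}
We now integrate by parts, and use the Cauchy--Schwarz inequality and~\eqref{eq:W1}. Since $\omega_{g_0}\le\omega$ and $|g_0|\le S$,
\[
\int f_1^2g_0=2\int f_1\nabla f_1\cdot\nabla\cL^{-1}g_0\le2\Big(\frac D{M^2}\Big)^{1/2}\big(4M^2D+2M^2X\big)^{1/2}=2\sqrt{4D^2+2DX}.
\]
With~\eqref{eq:step1} and~\eqref{eq:X}, this gives $X\le CD+C\sqrt{DX}$, so $X\le CD$. Hence $\int f_1^2v\le CD$, which completes the proof of~\eqref{eq:goal}. \qed

\section{Proof of the lower bound: Proposition~\ref{prop:lower}}

Let $\sigma$ be the law on $\R$ with density $1/(\pi\cosh x)$. The ratio of this density to the Laplace density $e^{-|x|}/2$ lies in $[2/\pi,4/\pi]$. The Laplace law has Poincar\'e constant $4$~\cite{BGL14}, so $\cP(\sigma)\le8$. For $0\le i\le k$, let $\mu_i$ be the product of the translate of $\sigma$ by $ih$ with a standard Gaussian law on $\R^{d-1}$. Let $\mu$ be the uniform mixture of the $\mu_i$.

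By Example~\ref{ex:mixture} with $\gamma=1/8$, the spectrum in $(0,1/8)$ consists of at most $k$ eigenvalues, and $m\ge1/(2k+2)$. The $k+1$ functions $(h/2-|x_1-ih|)_+$ are nonzero on disjoint sets. Each has energy at most $1/(k+1)$. Each has squared norm at least $h^2/(32(k+1))$, because $\sigma([-h/4,h/4])\ge1/2$. Their Rayleigh quotients are thus below $1/8$. So there are exactly $k$ eigenvalues in $(0,1/8)$, and Assumption~\ref{ass:modes} holds.

Write $f_i=\int f\,d\mu_i$. Since $d\mu_{i+1}/d\mu_i\le e^h$, we have $(f_{i+1}-f_i)^2\le e^h\Var_{\mu_i}f$. Therefore
\[
\Var_\mu f\le\frac1{k+1}\sum_{i}\Var_{\mu_i}f+k\sum_{i<k}(f_{i+1}-f_i)^2\le8\big(1+k(k+1)e^h\big)\,\cE(f).
\]
As $h\ge17+\log k$, it follows that $\log(e\gamma/(\lambda_1m))\le Ch$.

Finally, the truncations of the coordinate $x_1$ are $1$-Lipschitz, so they satisfy $\cE_w\le1$ for every bias $w$. Hence $\cP(\mu,w\mu)\ge\Var_\mu x_1\ge h^2k(k+2)/12$. \qed

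\section{Learned coordinates: proof of Corollary~\ref{cor:kdm}}

Let $\Sigma$ and $\sL$ be the expectations of $\widehat\Sigma$ and $\widehat\sL$, and let $\sL_\alpha=\sL+\alpha I$. For $f\in\cH$ we have $\langle f,\Sigma f\rangle_\cH=\|f\|^2$ and $\langle f,\sL f\rangle_\cH=\cE(f)$.

\subsection{Concentration}

We use Bernstein's inequality for operators~\cite{Tro15,Min17}, recalled in~\cite[Appendix B]{PVB23}. Let $X_i$ be i.i.d.\ centred self-adjoint operators on a separable Hilbert space, with $\|X_i\|_{\rm op}\le c$ and $\E X_i^2\preccurlyeq\Omega$. Then, with probability at least $1-\delta/2$,
\[
\Big\|\frac1n\sum_iX_i\Big\|_{\rm op}\le C\Big(\sqrt{\frac{\|\Omega\|_{\rm op}\,b'}{n}}+\frac{c\,b'}n\Big),\qquad b'=\log\frac{e\Tr\Omega}{\|\Omega\|_{\rm op}\,\delta}.
\]
Let $(\widehat Z,Z)$ be $(\widehat\sL,\sL)$ or $(\gamma\widehat\Sigma,\gamma\Sigma)$, and put $Z_\alpha=Z+\alpha I$. In both cases $\widehat Z$ is an average of i.i.d.\ positive operators $Z_i$ of trace at most $\kappa$. For $X_i=Z_\alpha^{-1/2}(Z_i-Z)Z_\alpha^{-1/2}$ we may take $c=\kappa/\alpha$ and $\Omega=c\,(ZZ_\alpha^{-1}+e_1\otimes e_1)$. Then $c\le\|\Omega\|_{\rm op}\le2c$ and $b'\le Cb$. So, with probability at least $1-\delta$, in both cases
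\[
\big\|Z_\alpha^{-1/2}(\widehat Z-Z)Z_\alpha^{-1/2}\big\|_{\rm op}\le\tau:=C\sqrt{\frac{\kappa b}{\alpha n}}\le\frac12 .
\]
We work on this event, where $\frac12Z_\alpha\preccurlyeq\widehat Z+\alpha I\preccurlyeq\frac32Z_\alpha$.

\subsection{Bound on the Galerkin error}

Consider the functions of $\cH$ that are orthogonal in $L^2(\mu)$ to $1,u_1,\dots,u_k$. They form a subspace of codimension at most $k+1$. On it, as quadratic forms,
\[
\gamma\widehat\Sigma\le\tfrac32(\gamma\Sigma+\alpha I)\le\tfrac32\sL_\alpha\le3\,\widehat\sL_\alpha.
\]
By the min--max principle, the $(k+2)$-th eigenvalue of $\widehat\sL_\alpha^{-1/2}\widehat\Sigma\,\widehat\sL_\alpha^{-1/2}$ is at most $3/\gamma$.

Let $g\in E$ be a unit vector and $\phi=\cL^{-1}g$, so that $\|\phi\|_\cH\le B/\lambda_1$ and $\cE(\phi)\le1/\lambda_1$. Let $h$ be the projection of $\phi$ onto $\Span\widehat\xi$ for the inner product $\langle\cdot,\widehat\sL_\alpha\cdot\rangle_\cH$. Put $r=\phi-h$ and $N^2=\langle r,\widehat\sL_\alpha r\rangle_\cH$. The eigenvalue bound gives $\gamma\langle r,\widehat\Sigma r\rangle_\cH\le3N^2$. Consequently
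\[
\alpha\|r\|_\cH^2\le N^2,\qquad\gamma\|r\|^2\le8N^2,\qquad\cE(r)\le\langle r,\sL_\alpha r\rangle_\cH\le2N^2 .
\]
By orthogonality and the equation $\cL\phi=g$,
\begin{align*}
N^2=\langle\phi,\widehat\sL_\alpha r\rangle_\cH&=\langle g,r\rangle+\alpha\langle\phi,r\rangle_\cH+\langle\phi,(\widehat\sL-\sL)r\rangle_\cH\\
&\le N\Big(\sqrt{\frac8\gamma}+\frac{\sqrt\alpha\,B}{\lambda_1}+\tau\sqrt{\frac2{\lambda_1}+\frac{2\alpha B^2}{\lambda_1^2}}\Big).
\end{align*}
This holds for all unit vectors $g\in E$ on the same event. Hence
\[
\varepsilon(\widehat\xi)\le C\Big(\frac1\gamma+\frac{\alpha B^2}{\lambda_1^2}+\frac{\kappa b}{\alpha n\lambda_1}\Big),
\]
and Theorem~\ref{thm:variance} concludes the proof. \qed

\end{document}
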